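\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}

\title{Cost Sharing with Hidden Flexibility:\\
The Worst-Case Price of Deterring Cartels Is Linear in Their Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Customers who share a service can change their bills by concealing flexibility. Pourpouneh and Rajabighamchi showed that, even when flexibility is a single time interval, no core-selecting rule stops groups from gaining in this way once there are four customers. We ask how much of the core can be retained when at most $k$ customers can collude, with side payments, and the operator does not know who they are.

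We determine the worst-case answer up to a constant factor. We allow any service technology in which cost is nondecreasing in the set of customers, and in which concealment weakly raises the costs of coalitions containing the concealing customer and leaves other costs unchanged. There is a rule with nonnegative payments that deters all cartels of size at most $k$, respects every core inequality, and collects at least $1/(4k)$ of the most that these inequalities permit. If all reported games have nonempty cores, the same cartels can be deterred under exact budget balance, with no coalition paying more than $25k$ times its stand-alone cost. This second rule may use negative payments. They can be avoided with factor $80k$ when individual stand-alone costs are equal, as in the interval model, and with factor $5$ for arbitrary stand-alone costs when $k=1$. None of these guarantees depends on the number of customers.

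Conversely, for each fixed $k\geq2$ there are technologies with nonempty cores in which every rule deterring cartels of size at most $k$ loses a factor of at least $(k+1)^2/(4k)-o(1)$ as the population grows.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A carrier that consolidates shipments depends on what its customers say about their flexibility. Wide delivery windows let one truck serve several firms, while narrow ones may force additional trips. The carrier usually cannot check whether a firm could have accepted more than it reports. It therefore wants a billing rule under which no group prefers to hire its own truck and concealment does not pay. The second goal is delicate because two accounts may have the same owner, or two firms may agree to split a saving, without the carrier's knowledge.

\citet{pr2026} formalize this problem for customers who each report one interval of dates. They select core allocations in a way that deters every individual. They also prove that, from four customers onward, every core-selecting rule lets some group lower its total bill, and that two colluding customers suffice. Additive relaxations of the two requirements must grow with the population. These results leave open what an operator with many customers can guarantee, and whether anything survives when the service involves routes, capacities, or several loads per customer.

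The groups that produce those growing bounds contain a constant fraction of all customers. We instead allow any group of at most $k$ customers to coordinate its reports and share its gains. We call such a group a \emph{cartel}. We also drop the interval structure. Our only assumptions on the technology are that additional customers never lower cost, and that concealment weakly raises the costs of coalitions containing the concealing customer without affecting other coalitions.

Our main result is that the worst-case price of deterring cartels is of order $k$, whatever the number of customers. In every such technology, one rule deters all cartels, overcharges no coalition, and collects at least $1/(4k)$ of the largest amount that can be collected without overcharging (Theorem~\ref{thm:stable}). The rule draws random weights for the customers and averages the payment vectors that maximize weighted revenue. Its analysis shows that a concealing customer pays at least $k-1$ times what she saves for any one partner.

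An operator may have to recover its cost exactly. If cores are nonempty, it can do so while deterring cartels and violating the core inequalities by a factor of at most $25k$, provided that negative payments are allowed. With equal individual stand-alone costs, nonnegative payments and factor $80k$ are possible (Theorem~\ref{thm:balanced}). The latter statement covers the interval model. Against individuals, nonnegative payments and factor $5$ are possible for arbitrary stand-alone costs (Theorem~\ref{thm:individual}). In particular, the conflict between the core and coalitional monotonicity found by \citet{young1985} costs only a constant factor on nondecreasing cost games with nonempty cores.

The linear dependence on $k$ cannot be improved. We construct technologies with nonempty cores and equal stand-alone costs in which every rule loses a factor of at least $(k+1)^2/(4k)-o(1)$ (Theorem~\ref{thm:lower}). These technologies are not interval models. The bound applies to rules that use the full reports, and it holds even if every cartel member must misreport.

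Section~\ref{sec:literature} reviews earlier work and Section~\ref{sec:model} sets out the model. Sections~\ref{sec:stable} and~\ref{sec:balance} construct the rules, and Section~\ref{sec:lower} proves the matching impossibility. Section~\ref{sec:conclusion} treats computation and the Shapley value, and concludes.

\section{Related Literature}\label{sec:literature}

The closest work is \citet{pr2026}, from which we take the problem and the incentive requirements. As there, customers can only understate their flexibility, which is an instance of partial verification \citep{gl1986}. We are not aware of an earlier population-independent approximation of the core that deters cartels, even for intervals and $k=2$.

The individual requirement is closely related to coalitional monotonicity: if the cost of one coalition rises, none of its members should pay less. \citet{young1985} shows that no core selection has this property with five or more players, and \citet{hc1998} lower the threshold to four. \citet{bh2023} characterize the Shapley value by its immunity to certain manipulations of the game by groups. These papers concern exact axioms, whereas we measure the necessary departure from the core.

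Our benchmarks come from the theory of approximate cores \citep{fk1993,bachrach2009}; \citet{zou2023} compare several of them. Other work asks how well the core can be approximated consistently across games. \citet{imm2008} bound the cost recovery of cross-monotonic rules, and our lower bound shares their use of symmetry among customers. \citet{ky2024} study approximate core allocations that are Lipschitz in the data. Neither requirement compares the change in one customer's payment with the changes in her partners' payments.

Collusion with side payments is known to be very restrictive when arbitrary misreports are possible \citep{gl1979,schummer2000,gh2005}. One-directional misreports also appear in mechanism design without money, where individual agents withhold items from a packing problem \citep{dg2010,cembrano2026}.

Our rule combines familiar devices. Averaging the maximizers of a random linear objective underlies the Steiner point \citep{schneider2014} and perturbed-leader algorithms \citep{kv2005}. Integrating marginal costs along a path is the method of \citet{as1974}, and sampling the customers recalls semivalues \citep{dnw1981}. Our contribution lies in the choice of distribution and path that controls cartels, in the steps that restore budget balance, and in the lower bound.

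\section{Model and Notation}\label{sec:model}

Let $N=\{1,\ldots,n\}$ be the set of customers. Customer $i$ has a partially ordered set $\Theta_i$ of reports, where $J_i\preceq I_i$ means that $J_i$ offers no more flexibility than $I_i$. A customer of type $I_i$ can submit any $J_i\preceq I_i$. Profiles belong to $\prod_i\Theta_i$. We call $J$ a \emph{contraction} of $I$, written $J\preceq I$, if $J_i\preceq I_i$ for all $i$. The set of contracting customers is $D(I,J)=\{i:J_i\neq I_i\}$.

A \emph{technology} assigns to each profile a cost function $c_I:2^N\to\R_+$, with $c_I(\varnothing)=0$, such that
\begin{itemize}
\item[(T1)] $c_I(S)\leq c_I(S')$ whenever $S\subseteq S'$;
\item[(T2)] if $J\preceq I$, then $c_J(S)\geq c_I(S)$ for all $S$, with equality when $S\cap D(I,J)=\varnothing$.
\end{itemize}
Write $a_j=c_I(\{j\})$ and $a_{\max}=\max_ja_j$, suppressing the profile. For a vector $y$, let $y_S=\sum_{j\in S}y_j$. Define
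\[
P_I=\{y\in\R^N_+:y_S\leq c_I(S)\text{ for all }S\subseteq N\},
\qquad
v(I)=\max_{y\in P_I}y_N .
\]
Thus $v(I)$ is the most that can be collected without overcharging a coalition. For $\rho\geq1$, a technology is \emph{$\rho$-balanced} if $c_I(N)\leq\rho\,v(I)$ for all $I$. By (T1), core allocations are nonnegative, so a technology is $1$-balanced exactly when all its games have nonempty cores.

A rule $x$ assigns a vector $x(I)\in\R^N$ to every profile. It is \emph{stable} if $x(I)\in P_I$ for all $I$, and \emph{budget-balanced} if $x_N(I)=c_I(N)$ for all $I$. A budget-balanced rule is \emph{$\beta$-core} if $x_S(I)\leq\beta c_I(S)$ for all $I$ and $S$.

We use the incentive requirements of \citet{pr2026}, with a bound on the size of the group. A rule is \emph{$k$-SCCP} (strongly coalitionally contraction-proof) if
\begin{equation}\label{eq:sccp}
x_C(J)\geq x_C(I)
\qquad\text{whenever } J\preceq I,\quad D(I,J)\subseteq C,\quad |C|\leq k .
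\end{equation}
It is \emph{$k$-CCP} if \eqref{eq:sccp} holds whenever $C=D(I,J)$. For $k=1$, both conditions reduce to individual contraction-proofness (ICP). Our positive results use the stronger condition and our negative result uses the weaker one. Since the members of $D(I,J)$ can contract one after another, it suffices to verify \eqref{eq:sccp} when $D(I,J)$ is a singleton.

\begin{example}\label{ex:technologies}
The following are technologies.
\begin{enumerate}
\item \emph{Intervals.} Each customer reports an interval, and $c_I(S)$ is $F$ times the least number of dates meeting all intervals of $S$. This is the model of \citet{pr2026}. It is $1$-balanced, and $a_j=F$ for all $j$.
\item \emph{Several loads and varying prices.} There are finitely many dates, each with its own activation cost. A customer reports a window of consecutive dates for each of her loads. The covering program has an interval matrix, which is totally unimodular. An optimal dual solution, summed by customer, is therefore in the core.
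\item \emph{Routing.} Here $c_I(S)$ is the least cost of capacitated routes that visit $S$ within the reported windows. We assume that each customer can be served alone, that waiting is free, and that travel times and costs satisfy the triangle inequality. Cores may be empty.
\end{enumerate}
\end{example}

\section{Stable Rules}\label{sec:stable}

We first define a family of rules and compare the effect of a contraction on the contracting customer with its effect on others. All our positive results rest on this comparison.

\subsection{The random-weight rule}

For $w\in\R^N_+$, let
\[
h_I(w)=\max_{y\in P_I}w\cdot y .
\]
Take the lexicographically first maximizing vertex of $P_I$, set its coordinates with $w_j=0$ to zero, and call the result $y^I(w)$. This vector is still a maximizer.

\begin{lemma}[Weighted revenue]\label{lem:support}
\leavevmode
\begin{enumerate}
\item[(a)] The function $h_I$ is nondecreasing and Lipschitz. Along any segment $u\mapsto w+ud$ in $\R^N_+$, its derivative is $d\cdot y^I(w+ud)$ for almost every $u$.
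\item[(b)] If $J\preceq I$ and $D(I,J)=\{i\}$, then $h_J(w)\geq h_I(w)$, with equality when $w_i=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $h_I$ is a maximum of finitely many nondecreasing linear functions. The linear function $w'\mapsto w'\cdot y^I(w)$ lies below it and touches it at $w$. This gives (a).

For (b), condition (T2) gives $P_I\subseteq P_J$. If $w_i=0$, then $y=y^J(w)$ has $y_i=0$. For every $S$,
\[
y_S=y_{S\setminus\{i\}}\leq c_J(S\setminus\{i\})=c_I(S\setminus\{i\})\leq c_I(S).
\]
Hence $y\in P_I$ and $h_J(w)\leq h_I(w)$.
\end{proof}

The rule has three parameters: a distribution $\pi$ on subsets of $N$, a number $\eta\in\{0,1\}$, and a cap $\theta\in[0,\infty]$. Let $f$ be the probability density on $[0,1]$ proportional to $e^{-\eta u}$. When $\eta=1$, we have $f(0)=e/(e-1)$, and the mean of $f$ is
\[
\bar w=\frac{e-2}{e-1}\in\Bigl(\frac25,\frac12\Bigr).
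\]
Draw a set $A$ of \emph{active} customers from $\pi$. Give them independent weights $w_j$ with density $f$, and give all others weight zero. For $t\in[0,1]$, let $w^t_j=\max\{w_j-t,0\}$. The \emph{random-weight rule} is
\begin{equation}\label{eq:rule}
z^\theta(I)=\E\int_0^1 y^I(w^t)\,\one\{h_I(w^t)<\theta\}\,dt .
\end{equation}
It is a deterministic function of the reports.

\begin{lemma}[Accounting]\label{lem:accounting}
We have $z^\theta(I)\in P_I$. Each payment $z_j^\theta(I)$ is nondecreasing in $\theta$ and at most $a_j\E w_j$. Moreover,
\[
z_N^\theta(I)=\E\min\{h_I(w),\theta\}.
\]
\end{lemma}

\begin{proof}
The integrand in \eqref{eq:rule} belongs to the convex set $P_I$ and is nondecreasing in $\theta$. Its $j$th coordinate is at most $a_j$ and vanishes for $t\geq w_j$. The path $t\mapsto w^t$ is piecewise linear and runs from $w$ to $0$. By Lemma~\ref{lem:support}(a), the derivative of $\min\{h_I(w^t),\theta\}$ is $-y^I_N(w^t)\one\{h_I(w^t)<\theta\}$ almost everywhere. Integrating gives the last claim.
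\end{proof}

Consider now a contraction with $D(I,J)=\{i\}$, and keep $\theta$ fixed. Put
\begin{equation}\label{eq:delta}
\delta(w)=\min\{h_J(w),\theta\}-\min\{h_I(w),\theta\},
\qquad
\Gamma=\int_0^1\E\,\delta(w^t)\,dt .
\end{equation}
By Lemma~\ref{lem:support}(b), $\delta$ is nonnegative and vanishes when $w_i=0$.

\begin{lemma}[Own and cross effects]\label{lem:effects}
For every $\pi$,
\[
z_i^\theta(J)-z_i^\theta(I)\geq\eta\Gamma .
\]
If $\pi(B\cup\{j\})\leq\gamma\pi(B)$ for all $B$ and all $j\notin B$, then
\[
z_j^\theta(J)-z_j^\theta(I)\geq-f(0)\gamma\Gamma
\qquad\text{for every }j\neq i .
\]
In particular, if $\eta=1$ and $(k-1)\gamma\leq1-1/e$, then $z^\theta$ is $k$-SCCP.
\end{lemma}

\begin{proof}
Fix $j$ and $t$. Condition on an active set containing $j$ and on $w_{-j}$, and let $\psi(u)=\min\{h_I(u,w^t_{-j}),\theta\}$. By Lemma~\ref{lem:support}(a) and $f'=-\eta f$, the conditional expectation of the $j$th coordinate of the integrand in \eqref{eq:rule} is
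\[
\int_t^1f(u)\psi'(u-t)\,du
=f(1)\psi(1-t)-f(t)\psi(0)+\eta\int_t^1f(u)\psi(u-t)\,du .
\]
Subtract this identity from the same identity at $J$. The first term contributes a nonnegative amount, and $f(t)\leq f(0)$. Therefore
\begin{equation}\label{eq:difference}
z_j^\theta(J)-z_j^\theta(I)\geq
\int_0^1\E\Bigl[\eta\,\one\{w_j>t\}\,\delta(w^t)
-f(0)\,\one\{j\in A\}\,\delta(0,w^t_{-j})\Bigr]dt .
\end{equation}
For $j=i$, the second term is zero, and the first integrates to $\eta\Gamma$ because $\delta(w^t)=0$ when $w_i\leq t$.

For $j\neq i$, discard the first term. Let $\E_B$ denote expectation when the active set is $B$. Then
\[
\E\bigl[\one\{j\in A\}\,\delta(0,w^t_{-j})\bigr]
=\sum_{B\not\ni j}\pi(B\cup\{j\})\,\E_B\,\delta(w^t)
\leq\gamma\,\E\,\delta(w^t).
\]
This proves the second inequality. When $\eta=1$, the payment of a coalition $C\ni i$ with $|C|\leq k$ therefore changes by at least $\bigl(1-(k-1)\gamma e/(e-1)\bigr)\Gamma$.
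\end{proof}

A partner can benefit only in draws in which she is active. The contracting customer pays for the same change in the more frequent draws in which that partner is inactive. The strictly decreasing density ensures that she pays for the change at every level of her own weight.

\subsection{Possibility for all \texorpdfstring{$n$}{n}}

\begin{theorem}[Stable cost recovery]\label{thm:stable}
For every technology and every $k\geq1$, there is a stable $k$-SCCP rule $x$ with
\[
x_N(I)\geq\frac{e-2}{ek-1}\,v(I)\geq\frac{v(I)}{4k}
\qquad\text{for all }I .
\]
\end{theorem}

\begin{proof}
Take $\eta=1$ and $x=z^\infty$. Let the customers be active independently, each with probability $q=(e-1)/(ek-1)$. If $k=1$, the first inequality of Lemma~\ref{lem:effects} gives ICP. If $k\geq2$, the lemma applies with
\[
\gamma=\frac q{1-q}=\frac{1-1/e}{k-1},
\]
so $x$ is $k$-SCCP. Let $y^*\in P_I$ attain $v(I)$. By Lemma~\ref{lem:accounting}, $x$ is stable and
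\[
x_N(I)=\E h_I(w)\geq\E[w\cdot y^*]=q\bar w\,v(I)=\frac{e-2}{ek-1}\,v(I).
\]
Finally, $(e-2)/e>1/4$.
\end{proof}

In a $\rho$-balanced technology, multiplying this rule by $4k\rho$ covers the cost but may leave a surplus. Rescaling it profile by profile could destroy the incentive property, since the scale would depend on the reports. We next obtain exact balance in another way.

\section{Exact Budget Balance}\label{sec:balance}

\subsection{Cartels of at most \texorpdfstring{$k$}{k} customers}

The construction samples a fixed number of customers. It then divides the difference between cost and revenue so that this division is itself immune to cartels. We will twice use the elementary inequality
\begin{equation}\label{eq:square}
X^+\leq\frac{(X+d)^2}{4d}\qquad(d>0),
\end{equation}
where $X^+=\max\{X,0\}$.

\begin{theorem}[Budget-balanced possibility]\label{thm:balanced}
Let the technology be $\rho$-balanced, and let $k\geq1$.
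\begin{enumerate}
\item[(i)] There is a budget-balanced $k$-SCCP rule that is $25k\rho$-core. Its payments may be negative.
\item[(ii)] There is a budget-balanced $k$-SCCP rule with nonnegative payments such that, for all $I$ and $S$,
\[
x_S(I)\leq40k\rho\Bigl(c_I(S)+\frac{|S|}{n}\,a_{\max}\Bigr).
\]
If $a_1=\cdots=a_n$ at every profile, this rule is $80k\rho$-core.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose first that $n<2k$. Charge $x_j=c_I(N)a_j/a_N$, or zero if $a_N=0$. Since $c_I(N)\leq\rho v(I)\leq\rho a_N$, this rule is budget-balanced and satisfies $x_S\leq\rho a_S\leq\rho n\,c_I(S)$. A contraction by $i\in C$ weakly raises both $c_I(N)$ and $a_C/a_N$. Both parts follow in this case.

\emph{The rule.} Let $n\geq2k$ and $s=\lfloor n/(2k)\rfloor$, so that $1/(4k)\leq s/n\leq1/(2k)$. Draw a uniformly random set $R$ of $s$ customers, and make each member of $R$ active independently with probability $1/2$. Take $\eta=1$. We have $\pi(B)=2^{-s}\Pr(B\subseteq R)$, so Lemma~\ref{lem:effects} applies with $\gamma=s/n$. Hence $z^\theta$ is $k$-SCCP for each fixed $\theta$. Also,
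\begin{equation}\label{eq:mean}
\E w_j=\frac{s\bar w}{2n}\geq\frac1{20k}.
\end{equation}
For part (i), set $b=20k\rho$ and $\theta=\infty$. For part (ii), set $b=40k\rho$ and $\theta=c_I(N)/b$. In both cases, define
\[
\sigma(w)=c_I(N)-b\min\{h_I(w),\theta\},
\qquad
r_j=\frac{2\,\E\sigma-\E[\sigma\mid j\in R]}{n},
\qquad
x_j(I)=b\,z_j^\theta(I)+r_j .
\]
As $|R|=s$ always, the average over $j$ of $\E[\sigma\mid j\in R]$ is $\E\sigma$. Thus $r_N=\E\sigma$, and Lemma~\ref{lem:accounting} gives budget balance.

\emph{A coupling.} Fix $j$. Draw a uniformly random $(s-1)$-subset $R'$ of $N\setminus\{j\}$, and generate weights $w'$ on $R'$ as above. Then add one customer to $R'$. She is $j$ with probability $s/n$, and otherwise is chosen uniformly from $N\setminus(R'\cup\{j\})$. After drawing her weight, we obtain $R$ and $w$ with the correct distribution. The event $j\in R$ is independent of $w'$, we always have $w\geq w'$, and with probability $1/2$, independently of $w'$, we have $w=w'$. Consequently, for every nonnegative nonincreasing function $\varphi$,
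\begin{equation}\label{eq:coupling}
\E[\varphi(w)\mid j\in R]\leq\E\varphi(w')\leq2\,\E\varphi(w).
\end{equation}
The same coupling gives
\begin{equation}\label{eq:marginal}
\E[h_I(w)\mid j\in R]\leq\E h_I(w')+\frac{\bar w}{2}\,a_j\leq\E h_I(w)+\frac{a_j}4 .
\end{equation}

\emph{Incentives.} Let $D(I,J)=\{i\}\subseteq C$ with $|C|\leq k$. The payments depend on the profile through the function $h_I$ and the number $c_I(N)$. We change these in turn.

First replace $h_I$ by $h_J$, keeping $c_I(N)$ and $\theta$ fixed. The term $bz_C^\theta$ does not fall. The function $\sigma$ changes by $-b\delta$, with $\delta$ as in \eqref{eq:delta}. Since $\delta$ vanishes unless $i\in R$, we have $\E[\delta\mid i\in R]=(n/s)\E\delta$. Hence $r_C$ changes by
\[
\frac bn\Bigl(\sum_{j\in C}\E[\delta\mid j\in R]-2|C|\,\E\delta\Bigr)
\geq\frac bn\Bigl(\frac ns-2k\Bigr)\E\delta\geq0 .
\]

Next raise $c_I(N)$ to $c_J(N)$. In part (i), all payments rise by the same amount. In part (ii), the cap rises, so no $z_j^\theta$ falls. Moreover, $\sigma$ increases by
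\[
\varphi(w)=\bigl(c_J(N)-bh_J(w)\bigr)^+-\bigl(c_I(N)-bh_J(w)\bigr)^+ ,
\]
which is nonnegative and nonincreasing in $w$. By \eqref{eq:coupling}, no $r_j$ falls. Both rules are therefore $k$-SCCP.

\emph{The bound in (i).} By \eqref{eq:mean}, $b\,\E h_I(w)\geq\rho v(I)\geq c_I(N)$, so $\E\sigma\leq0$. By \eqref{eq:marginal},
\[
n r_j=\E\sigma+b\bigl(\E[h_I(w)\mid j\in R]-\E h_I(w)\bigr)\leq\frac{b\,a_j}4 .
\]
Since $a_j\leq c_I(S)$ for $j\in S$, we get $r_S\leq bc_I(S)/4$. As $z^\theta(I)\in P_I$, it follows that $x_S(I)\leq\frac54bc_I(S)=25k\rho\,c_I(S)$.

\emph{The bound in (ii).} Here $\sigma=(c_I(N)-bh_I(w))^+$ is nonnegative and nonincreasing, so \eqref{eq:coupling} gives $0\leq r_j\leq2\E\sigma/n$. If $v(I)=0$, then $\sigma=0$. Otherwise, let $y^*\in P_I$ attain $v(I)$, and put $W=w\cdot y^*$ and $\mu=\E W>0$. Distinct weights have nonpositive covariance, because $s(s-1)/(n(n-1))\leq(s/n)^2$. Hence
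\[
\operatorname{Var}W\leq\sum_j(y_j^*)^2\,\E w_j^2\leq a_{\max}\,\mu .
\]
By \eqref{eq:mean}, $c_I(N)\leq20k\rho\mu$, and so $\sigma\leq40k\rho(\mu/2-W)^+$. Inequality \eqref{eq:square} with $d=\mu/2$ yields
\[
\E\sigma\leq40k\rho\,\frac{\operatorname{Var}W}{2\mu}\leq20k\rho\,a_{\max}.
\]
Thus $r_j\leq40k\rho\,a_{\max}/n$, which proves the displayed bound. If all $a_j$ are equal, then $a_{\max}\leq c_I(S)$ for nonempty $S$, and the last claim follows.
\end{proof}

In the interval model, part (ii) gives a budget-balanced $k$-SCCP rule with nonnegative payments that is $80k$-core for every number of customers. No endpoint needs to be verified.

\subsection{Individual contractions}

When $k=1$, the additive term in part (ii) can be removed. The remaining cost is assigned to a customer with the largest stand-alone cost.

\begin{theorem}[A constant factor under ICP]\label{thm:individual}
Every $\rho$-balanced technology admits a budget-balanced ICP rule that has nonnegative payments and is $5\rho$-core.
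\end{theorem}

\begin{proof}
Let the \emph{leader} $\ell$ be the customer of smallest index with $a_\ell=a_{\max}$. Take $A=N\setminus\{\ell\}$ and $\eta=0$, so that active weights are uniform on $[0,1]$. Set
\[
b=3\rho,\qquad\theta=\frac1b\Bigl(c_I(N)-\frac{b\,a_\ell}2\Bigr)^+ .
\]
Charge $x_j=bz_j^\theta(I)$ to each $j\neq\ell$, and charge the remaining cost to $\ell$. By Lemma~\ref{lem:accounting},
\begin{align}
0\leq x_j&\leq\min\{c_I(N),\,ba_j/2\}\qquad(j\neq\ell),\label{eq:follower}\\
x_\ell&=\E\max\bigl\{c_I(N)-bh_I(w),\ \min\{c_I(N),\,ba_\ell/2\}\bigr\}.\label{eq:leader}
\end{align}
In particular, all payments are nonnegative.

Suppose that only customer $i$ contracts. Then $a_i$ weakly rises and the other $a_j$ are unchanged, so either the leader stays the same or $i$ becomes the leader. There are three cases.
\begin{enumerate}
\item Customer $i$ is the leader at neither profile. The cap weakly rises, so Lemmas~\ref{lem:accounting} and~\ref{lem:effects} show that her payment does not fall.
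\item She is the leader at both profiles. Since $w_i=0$, the value $h_I(w)$ is unchanged, while $c_I(N)$ and $a_i$ weakly rise. By \eqref{eq:leader}, her payment does not fall.
\item She becomes the leader. Her new payment is at least $\min\{c_J(N),bc_J(\{i\})/2\}$, which by \eqref{eq:follower} is at least her old payment.
\end{enumerate}
The rule is therefore ICP.

It remains to bound the leader's payment. Let $y^*\in P_I$ attain $v(I)$, and put
\[
Y=\sum_{j\neq\ell}y_j^*,\qquad Z=\sum_{j\neq\ell}y_j^*(1-3w_j).
\]
Then $c_I(N)-bh_I(w)\leq\rho(a_\ell+Z)$. We have $\E Z=-Y/2$ and $\operatorname{Var}Z\leq\frac34a_\ell Y$. If $Y>0$, inequality \eqref{eq:square} with $d=Y/2$ gives $\E Z^+\leq\frac38a_\ell$. If $Y=0$, this bound is trivial. By \eqref{eq:leader},
\[
x_\ell\leq\rho\Bigl(\frac32a_\ell+\E Z^+\Bigr)\leq2\rho a_\ell .
\]
The other members of a coalition $S$ pay at most $3\rho c_I(S)$ in total, and $a_\ell\leq c_I(S)$ if $\ell\in S$. Hence $x_S\leq5\rho c_I(S)$.
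\end{proof}

\section{Impossibility and the Optimal Order}\label{sec:lower}

We now show that a loss linear in $k$ is unavoidable. The idea is to make one change in the cost game attributable to any member of a large group. A rule that lets some customer benefit from this change must then charge every member of the group for it, and its revenue grows too fast.

\subsection{The technology}

Customer $i$ reports an integer $I_{i,T}$ for every $T\subseteq N$ containing $i$. We interpret it as the slack that she offers to the group $T$. Reports are ordered coordinatewise, so a contraction lowers some of these integers. For $|T|\geq2$, let $\Sigma_T(I)=\sum_{i\in T}I_{i,T}$ be the total slack of $T$. Call $T$ \emph{incompatible} if $\Sigma_U(I)\leq0$ for every $U\subseteq T$ with $|U|\geq2$. Define
\begin{equation}\label{eq:hard}
c_I(S)=\max\{|T|:T\subseteq S\text{ is incompatible}\}.
\end{equation}
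Conditions (T1) and (T2) hold, and $a_j=1$ for all $j$. Subsets of incompatible sets are incompatible, so the indicator vector of a largest incompatible set belongs to the core. The technology is thus $1$-balanced. The coordinates $I_{i,\{i\}}$ do not affect any cost.

This is a service-date problem with sets of dates in place of intervals. For every nonempty coalition $S$ and every profile $K$, create a date with activation cost $c_K(S)$. Let customer $i$ accept that date if $i\in S$ and $K_i\preceq I_i$. The set $U$ of customers who accept it satisfies $c_I(U)\leq c_K(S)$. Since $c_I$ is subadditive, the least cost of dates serving a coalition is exactly \eqref{eq:hard}. A contraction withdraws acceptable dates.

Fix $k\geq2$ and $\alpha>0$. Call a rule for this technology \emph{$\alpha$-recovering} if it is $k$-CCP and, for all $I$ and $S$,
\[
x_S(I)\leq c_I(S),\qquad x_N(I)\geq\alpha\,c_I(N).
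\]
Negative payments are allowed.

\subsection{Two consequences of coalitional incentives}

We use the Markov--Kakutani theorem \citep[Section~V.10]{conway1990}: a commuting family of continuous affine maps from a nonempty compact convex subset of a locally convex Hausdorff space into itself has a common fixed point.

\begin{lemma}[Reduction to total slacks]\label{lem:reduction}
If an $\alpha$-recovering rule exists, then there is one that is invariant under relabeling the customers and depends on $I$ only through the totals $\Sigma_T(I)$.
\end{lemma}

\begin{proof}
Every payment of an $\alpha$-recovering rule lies in $[-n,1]$. The set $\mathcal K$ of these rules is defined by weak linear inequalities, so it is convex and compact in the product topology.

Let $g=(g_{i,T})$ be an integer array with $\sum_{i\in T}g_{i,T}=0$ whenever $|T|\geq2$. Adding $g$ to every profile preserves costs and contractions. Hence the maps $x\mapsto x(\,\cdot+g)$ send $\mathcal K$ into itself. They are continuous, affine and commuting, and so they have a common fixed point. Two profiles with the same totals differ by such an array, so the fixed point depends only on the totals. Averaging it over all relabelings of the customers preserves this property and membership in $\mathcal K$.
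\end{proof}

Fix a rule $x$ as in Lemma~\ref{lem:reduction}. By a \emph{family} we mean a collection $\F$ of subsets of $N$ that contains all singletons and is closed under taking subsets. Let $x(\F)$ be the payments at a profile whose totals are $0$ on $\F$ and $1$ elsewhere. At such a profile, the incompatible sets are exactly the members of $\F$.

\begin{lemma}[Savings force revenue growth]\label{lem:growth}
Let $m$ be an integer with $n/k\leq m\leq n-k+1$. Let $\F\subseteq\F'$ be families containing all sets of size at most $m$. For every $B\subseteq N$ with $|B|\leq k-1$,
\[
x_N(\F')-x_N(\F)\geq\frac{km-n}{k-1}\bigl(x_B(\F)-x_B(\F')\bigr).
\]
\end{lemma}

\begin{proof}
We can pass from $\F$ to $\F'$ through families by adding sets in order of increasing size. Both sides of the inequality telescope, so assume that $\F'=\F\cup\{T\}$, where $|T|>m$. Put $d=x(\F')-x(\F)$.

Let $i\in T$, and let $C\ni i$ have at most $k$ members. Starting from a profile for $\F$, let $i$ lower $I_{i,T}$ by one, and let every other $j\in C$ lower $I_{j,\{j\}}$ by one. The contracting set is exactly $C$, and the new totals are those of $\F'$. By $k$-CCP, $d_C\geq0$.

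Let $L\geq0$ be the maximum of $-d_{B'}$ over all sets $B'$ with $|B'|\leq k-1$, including the empty set. Taking $C=\{i\}$ shows that $d_i\geq0$ on $T$. The maximum is therefore attained by some $B'\subseteq N\setminus T$. Taking $C=B'\cup\{i\}$ now gives $d_i\geq L$ for every $i\in T$.

If $|N\setminus T|\leq k-1$, then $-d_{N\setminus T}\leq L$. Otherwise, averaging over the $(k-1)$-subsets of $N\setminus T$ gives $-d_{N\setminus T}\leq|N\setminus T|L/(k-1)$. In both cases, $-d_{N\setminus T}\leq(n-m)L/(k-1)$. Thus
\[
d_N\geq mL-\frac{n-m}{k-1}L=\frac{km-n}{k-1}L\geq\frac{km-n}{k-1}(-d_B).\qedhere
\]
\end{proof}

\subsection{Impossibility for large \texorpdfstring{$n$}{n}}

\begin{theorem}[Linear loss]\label{thm:lower}
Fix $k\geq2$. In the technology \eqref{eq:hard}, every $\alpha$-recovering rule satisfies
\[
\alpha\leq\frac{4k}{(k+1)^2}+o(1)\qquad(n\to\infty),
\]
and every budget-balanced $\beta$-core $k$-CCP rule satisfies $\beta\geq(k+1)^2/(4k)-o(1)$.
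\end{theorem}

\begin{proof}
Let $x$ be as in Lemma~\ref{lem:reduction}, and set
\[
p=\lceil n^{2/3}\rceil,\qquad
m=\Bigl\lceil\frac nk\Bigr\rceil+p,\qquad
M=\Bigl\lceil\frac{(k+1)n}{2k}\Bigr\rceil .
\]
For large $n$, we have $p(k-1)\leq m<M\leq n-k+1$. Choose sets $A_0\supset A_1\supset\cdots\supset A_p$ with
\[
|A_t|=M-m+(p-t)(k-1),
\]
so that $0\leq M-|A_t|\leq m$. Define the families
\[
\F_t=\bigl\{T\subseteq N:\ |T|\leq m\ \text{ or }\ |T\setminus A_t|\leq M-|A_t|\bigr\}.
\]
They increase with $t$, because $|T\setminus A_{t+1}|\leq|T\setminus A_t|+k-1$. At $\F_t$, the cost of $N$ is $M$ and the cost of $N\setminus A_t$ is at most $m$.

By symmetry, at $\F_t$ all members of $A_t$ pay a common amount $\lambda_t$, and all other customers pay a common amount $\mu_t$. The constraint for $N\setminus A_t$ gives
\[
\mu_t\leq\frac{m}{n-|A_t|}\leq\frac m{n-|A_0|}.
\]
Apply Lemma~\ref{lem:growth} with $B=A_t\setminus A_{t+1}$. It yields
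\[
x_N(\F_{t+1})-x_N(\F_t)\geq(km-n)(\lambda_t-\mu_{t+1}).
\]
Revenue always lies in $[0,n]$, so the left side is at most $n/p$ for some $t<p$. Since $km-n\geq kp$, for this $t$ we obtain
\[
\lambda_t\leq\mu_{t+1}+\frac n{kp^2}\leq\frac m{n-|A_0|}+n^{-1/3}.
\]
Consequently,
\[
\alpha M\leq x_N(\F_t)\leq|A_t|\lambda_t+m
\leq\frac{mn}{n-|A_0|}+n^{2/3}.
\]
As $n$ grows, $m/n$ tends to $1/k$, while both $M/n$ and $(n-|A_0|)/n$ tend to $(k+1)/(2k)$. Dividing by $M$ proves the first claim. For the second, divide a budget-balanced $\beta$-core $k$-CCP rule by $\beta$. The result is $(1/\beta)$-recovering.
\end{proof}

We can now state the optimal order. Let $\alpha_k$ be the supremum of those $\alpha$ for which every technology admits a stable $k$-SCCP rule with $x_N(I)\geq\alpha v(I)$ for all $I$. Let $\beta_k$ be the infimum of those $\beta$ for which every $1$-balanced technology admits a budget-balanced $\beta$-core $k$-SCCP rule. Both definitions range over all population sizes.

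\begin{theorem}[The price of deterring cartels]\label{thm:order}
For every $k\geq1$,
\[
\frac{e-2}{ek-1}\leq\alpha_k\leq\frac{4k}{(k+1)^2},
\qquad
\frac{(k+1)^2}{4k}\leq\beta_k\leq25k .
\]
The same bounds hold with $k$-CCP in place of $k$-SCCP.
\end{theorem}

\begin{proof}
Theorems~\ref{thm:stable} and~\ref{thm:balanced}(i) give the two guarantees. Theorem~\ref{thm:lower} gives the opposite bounds for $k\geq2$. For $k=1$, these read $\alpha_1\leq1\leq\beta_1$ and are trivial. Finally, $k$-SCCP implies $k$-CCP.
\end{proof}

Since all stand-alone costs in \eqref{eq:hard} are equal, the order of the factor $80k$ in Theorem~\ref{thm:balanced}(ii) is also optimal for its class of technologies.

\section{Discussion and Conclusion}\label{sec:conclusion}

\subsection{Computation}

We do not claim that the expectation in \eqref{eq:rule} can be evaluated exactly in polynomial time. For Theorem~\ref{thm:stable}, however, the operator can draw $w$ and a uniform $t\in[0,1]$ after receiving the reports, and charge $y^I(w^t)$. This requires one linear optimization over $P_I$. Every realized bill is stable, while the revenue and incentive guarantees hold in expectation. In the interval model, the procedure amounts to finding a maximum-weight set of pairwise disjoint intervals and charging $F$ to each of their owners.

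The proofs also allow $P_I$ to be replaced by a smaller nonempty polytope that is closed under lowering coordinates toward zero and satisfies Lemma~\ref{lem:support}(b). The benchmark $v(I)$ is then computed over that polytope. In Example~\ref{ex:technologies}(2), one may use the dual feasible solutions of the covering program, summed by customer. The benchmark remains $c_I(N)$, and each draw requires one linear program of polynomial size.

\subsection{Coalitional monotonicity and the Shapley value}

The rule of Theorem~\ref{thm:individual} depends only on the cost game. Its incentive proof uses only that the new game is at least the old one and agrees with it on coalitions not containing $i$. If the cost of a single coalition $T$ rises, this holds for every $i\in T$. Hence, on nondecreasing cost games with nonempty cores, there is a budget-balanced, nonnegative and coalitionally monotonic rule that is $5$-core.

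The Shapley value is also coalitionally monotonic, but it has no constant guarantee, even for intervals. For $t=1,\ldots,L$, take a group $S_t$ of $2^t$ customers with interval $[0,t]$ and a group $B_t$ of $2^t$ customers with interval $\{t\}$. The union $S$ of the groups $S_t$ has cost $F$.

Order the customers at random and fix $t<L$. With probability at least $1/4$, the first customer from the groups of index at most $t$ belongs to $S_t$. Independently, with probability at least $1/3$, a member of $B_{t+1}$ precedes all those groups. When both events occur, her predecessors can be served on the dates of the groups $B_u$ already present, and each of these dates is needed. None lies in $[0,t]$, so her marginal cost is $F$. The Shapley value therefore charges $S$ at least $(L-1)F/12$. Since $n<2^{L+2}$, it violates a core inequality by a factor $\Omega(\log n)$.

\subsection{Conclusion}

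Exact core selection and protection against concealment by pairs are incompatible with as few as four customers. Once the core is relaxed multiplicatively, the worst-case loss is governed by the size of the cartels to be deterred, and does not grow with the population. Over all technologies satisfying (T1) and (T2), the fraction of $v(I)$ that a stable $k$-SCCP rule can guarantee is of order $1/k$. Over those with nonempty cores, the optimal core factor under exact budget balance is of order $k$. A group known to the operator can be treated as one customer, so only hidden links between customers contribute to $k$.

Our bounds leave the exact constants undetermined. We also do not know whether nonnegative payments, exact budget balance and a factor $O(k)$ can be achieved together when $k\geq2$ and individual stand-alone costs differ widely.

\end{document}
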